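\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}
\newcommand{\cT}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{An exact Sinai theorem for two-sided asymptotically mean stationary random sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Can a time-invariant code make an asymptotically mean stationary (AMS) source exactly stationary? We show that a two-sided AMS source with a standard alphabet can be mapped by a measurable stationary code exactly onto a given i.i.d.\ source if and only if almost every ergodic component has at least the entropy of the target. Equality of entropies is allowed. Underlying this is a strengthening of Sinai's factor theorem: given an ergodic automorphism and finitely many integrable functions, there is a Bernoulli factor of full entropy on which the conditional expectations of these functions are constant. The proof rests on the nonnegativity of mixed volumes. For one-sided sources the result fails. Every one-sided stationary source with a finite alphabet is the stationary mean of an AMS source all of whose stationary outputs have entropy zero.
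\end{abstract}

\section{Introduction}

This paper studies whether the nonstationarity of an asymptotically mean stationary (AMS) source can be removed by a deterministic code that applies the same rule at all times, and how much entropy this costs.

Much of the theory of stationary sources carries over to AMS sources. Gray and Kieffer \cite{GK} treated the ergodic theorem and the Shannon--McMillan--Breiman theorem. The ergodic decomposition was obtained by Gray and Saadat \cite{GS} for two-sided sources and by Sch\"onhuth \cite{Sch} in general. The discussion in \cite{Sch} distinguishes coding theorems that follow by passing to the stationary mean from those for which that reduction is not available. Our question is of the second kind.

Sinai's theorem \cite{Sinai} says that a stationary ergodic source can be coded onto every i.i.d.\ source of no greater entropy. Apply it to the stationary mean of an ergodic two-sided AMS source, and then feed the source itself into the code. The law of the output is absolutely continuous with respect to the i.i.d.\ law, but in general it is not stationary. To get the i.i.d.\ law itself, the density of the source must have conditional expectation one given the entire output. This imposes one equation for each output word and each position in time. The code cannot treat positions differently, and the density is an arbitrary nonnegative function of integral one.

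We prove that these equations can always be solved, with no loss of entropy. For two-sided AMS sources the only obstruction to an exact i.i.d.\ output is the entropy of the ergodic components. We also prove that this fails for one-sided AMS sources, although both Sinai's theorem and the ergodic decomposition of \cite{Sch} are valid in the one-sided setting.

\begin{remark}
The closest earlier work that we know of is that of Kosloff and Soo \cite{KS0,KS1,KS2}. They construct i.i.d.\ factors of nonstationary product measures and of Anosov diffeomorphisms, including systems that are not AMS. Their notion of a factor asks for an output law that is \emph{equivalent} to an i.i.d.\ law. Corollary~\ref{c.upgrade} below shows that equivalence can always be improved to equality, provided the code is only required to be measurable.

There is also a link with spectral theory. Theorem~\ref{t.erg} below implies that, under positive entropy, the translates of finitely many functions cannot span a dense subspace of $L_1$. For $L_s$ with $s>1$ this is a theorem of Iwanik \cite{Iw}, and the question for $L_1$ goes back to Thouvenot. Such linear statements provide one function that annihilates all the translates. A code requires that all centred bounded functions of a factor do so, and we want this factor to have full entropy.
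\end{remark}

The code is a limit of successively improved block codes, following the scheme of Ornstein \cite{Orn}. The new ingredient is lemma~\ref{l.key}, which reduces a small bias to an arbitrarily small one at a cost that does not depend on the final accuracy.

Section~\ref{s.results} fixes notation and states the results. Section~\ref{s.pre1} recalls two facts from convex geometry and probability, which are used in section~\ref{s.key} to prove lemma~\ref{l.key}. Section~\ref{s.pre2} collects the coding tools. Section~\ref{s.main} proves the two-sided results in three steps, and section~\ref{s.one} treats one-sided sources. Section~\ref{s.disc} discusses the limits of the results. Two routine proofs are placed in the appendices.

\section{Basic Notations and Statement of Results}\label{s.results}

Alphabets are standard Borel spaces. A \emph{source} with alphabet $A$ is a probability measure $P$ on $(\Omega,\cB)$, where $\Omega=A^{\Z}$ (two-sided) or $\Omega=A^{\N}$ (one-sided) and $\cB$ is the product $\sigma$-algebra. We write $T$ for the left shift on any sequence space and $\cI$ for the $\sigma$-algebra of invariant events. The source is \emph{AMS} if
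\[
\bar P(D)=\lim_{n\to\infty}\frac1n\sum_{j=0}^{n-1}P(T^{-j}D)
\]
exists for all $D\in\cB$. The \emph{stationary mean} $\bar P$ agrees with $P$ on $\cI$. In the two-sided case $P\ll\bar P$, because the union of all translates of a $\bar P$-null set is invariant and $\bar P$-null.

By \cite{Sch}, an AMS source is a mixture $P=\int P_\omega\,dP(\omega)$ of ergodic AMS sources. Their stationary means $\bar P_\omega$ are the ergodic components of $\bar P$, that is, its regular conditional probabilities given $\cI$. We write $h(\mu)$ for the Kolmogorov--Sinai entropy of an invariant measure $\mu$, and put
\[
h_P(\omega):=h(\bar P_\omega).
\]
For a finite alphabet this is the entropy rate of $P_\omega$ \cite{GK}. For a distribution $p$ on an alphabet $B$, the Shannon entropy $H(p)\in[0,\infty]$ is the supremum of the entropies of finite partitions of $B$, so that $h(p^{\Z})=H(p)$. Logarithms are natural.

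A measurable map $q:\Omega\to B$ defines the \emph{stationary code} $\pi_q$ by
\[
\pi_q(\omega)_n:=q(T^n\omega),
\]
where $n$ ranges over $\Z$ or $\N$ as the source does. Its \emph{output} is the source $P\circ\pi_q^{-1}$. We use the same notation, with $n\in\Z$, for any invertible transformation $T$.

\begin{theorem}\label{t.main}
Let $P$ be a two-sided AMS source with a standard alphabet, and let $p$ be a distribution on a standard alphabet. The following are equivalent.
\begin{enumerate}
\item[(a)] There is a stationary code $\pi$ with $P\circ\pi^{-1}=p^{\Z}$.
\item[(b)] $H(p)\le h_P(\omega)$ for $P$-almost all $\omega$.
\end{enumerate}
If finitely many two-sided AMS sources with a common alphabet satisfy (b), then one code satisfies (a) for all of them.
\end{theorem}

Theorem~\ref{t.main} is derived from the following form of Sinai's theorem.

\begin{theorem}\label{t.erg}
Let $T$ be an ergodic automorphism of a standard probability space $(\Omega,\cB,\mu)$ and let $f_1,\dots,f_r\in L_1(\mu)$. Let $p$ be a distribution on a standard alphabet with $H(p)\le h(\mu)$. Then there is a stationary code $\pi$ with $\mu\circ\pi^{-1}=p^{\Z}$ and
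\[
\E_\mu(f_i\mid\pi)=\int f_i\,d\mu\qquad\mu\text{-a.e.},\quad i=1,\dots,r.
\]
\end{theorem}

Taking indicator functions, one obtains a Bernoulli factor of full entropy that is independent of any prescribed finite partition. We record two further consequences. The first answers the question of the introduction without any assumption on the components. The second does not assume asymptotic mean stationarity.

\begin{corollary}\label{c.rate}
Every two-sided AMS source with a finite alphabet has a stationary code whose output is stationary, uses the same alphabet, and has the same entropy rate.
\end{corollary}

\begin{corollary}\label{c.upgrade}
Let $T$ be a bimeasurable bijection of a measurable space and let $P$ be any probability measure on it. If some stationary code has an output that is absolutely continuous with respect to $p^{\Z}$, then some stationary code has output exactly $p^{\Z}$.
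\end{corollary}

For one-sided sources, let $\cT:=\bigcap_{n\ge0}T^{-n}\cB$ be the tail $\sigma$-algebra.

\begin{theorem}\label{t.one}
Let $\mu$ be a one-sided stationary source with a finite alphabet and let $0<\eps<1$. There is an AMS source $P\ll\mu$ with $\bar P=\mu$ and $|dP/d\mu-1|\le\eps$ such that the following hold.
\begin{enumerate}
\item[(a)] If $D\in\cB$ and $P(T^{-n}D)$ is constant for all large $n$, then $D$ agrees with a tail event up to a null set.
\item[(b)] If a stationary code maps $P$ to a stationary source, then that source has entropy zero. If $\cT$ is trivial under $\mu$, for instance if $\mu$ is i.i.d., then the code is almost surely constant.
\end{enumerate}
\end{theorem}

To state the key lemma, let $|\cdot|$ denote the $\ell_1$-norm on $\R^N$. For an integrable random vector $F$ and a random element $Y$, define the \emph{bias}
\[
\beta(F\mid Y):=\E\,\bigl|\E(F\mid Y)\bigr|.
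\]
It is the sum of the biases of the coordinates of $F$, and it changes by at most $\E|F-F'|$ if $F$ is replaced by $F'$. By Jensen's inequality it does not increase if $Y$ is replaced by a function of $Y$ and of independent randomness. If $Y$ takes finitely many values, then
\begin{equation}\label{e.beta}
\beta(F\mid Y)=\sum_y\bigl|\E(F\one_{\{Y=y\}})\bigr|.
\end{equation}

For a finite set $B$ and $y,y'\in B^n$, let $d(y,y')$ be the number of positions at which $y$ and $y'$ differ. For a $B^n$-valued random variable $Y$, let $\bar d(Y,p)$ be the minimum of $\frac1n\E\,d(Y,Y^*)$ over all couplings of $Y$ with a variable $Y^*$ of law $p^n$. A \emph{randomized word} over a probability space $(\Omega,\mu)$ is an element of $B^n$ drawn from a measurable kernel $\kappa(\cdot\mid\omega)$.

\begin{lemma}\label{l.key}
Fix $r\ge1$. For each $n$ let $F_n$ be an integrable $\R^{rn}$-valued random vector on $(\Omega,\mu)$ with $\E F_n=0$. For every $\eps\in(0,1/6]$ there is an $\eta>0$ such that, for every $\delta>0$, infinitely many $n$ have the following property.

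Whenever $p$ is a distribution on a finite set $B$ and $Y:\Omega\to B^n$ is measurable with
\[
\bar d(Y,p)\le\eps\qquad\text{and}\qquad\beta(F_n\mid Y)\le\eta n,
\]
there is a randomized word $Y'$ of law $p^n$ with
\[
\E\,d(Y,Y')\le31\eps n\qquad\text{and}\qquad\beta(F_n\mid Y')\le\delta n.
\]
\end{lemma}

What matters is that $\eta$ is chosen before $\delta$. Apart from integrability and centring, the only assumption on $F_n$ is that its dimension grows linearly.

\section{Preliminaries}\label{s.pre1}

\subsection{Volumes of Minkowski Sums}

By a \emph{body} we mean a nonempty compact convex set, possibly without interior points.

\begin{theorem}[Minkowski; see {\cite[\S5.1]{Schneider}}]\label{t.mink}
For bodies $K_1,\dots,K_k\subset\R^N$, the volume $\vol(t_1K_1+\dots+t_kK_k)$ is a homogeneous polynomial of degree $N$ in $t_1,\dots,t_k\ge0$ with nonnegative coefficients.
\end{theorem}

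Let $C=[-1,1]^N$ and let $K,Z$ be bodies. We use three consequences.
\begin{enumerate}
\item[(V1)] The derivative of $t\mapsto\log\vol(tK+C)$ at $t=1$ lies in $[0,N]$.
\item[(V2)] The functions $x\mapsto\log\vol(e^xZ+C)$ and $(x,y)\mapsto\log\vol(e^xZ+e^yK+C)$ are smooth and convex. Indeed, each is the logarithm of a nonzero sum of exponentials of linear forms with nonnegative coefficients.
\item[(V3)] $\vol(Z+tC)\le t^N\vol(Z+C)$ for $t\ge1$.
\end{enumerate}

\subsection{Concentration of Product Measures}

If $D\subset B^n$ has positive measure and $Y^*$ has law $p^n$, then
\begin{equation}\label{e.conc}
\E\,d(Y^*,D)\le\sqrt{\frac n2\log\frac1{p^n(D)}}.
\end{equation}
This is a form of the blowing-up lemma \cite{Marton}. To verify it, call the left side $u$. The bounded differences inequality \cite{McD}, applied to $d(\cdot,D)$, gives $p^n(D)\le\exp(-2u^2/n)$.

\section{Proof of Lemma \ref{l.key}}\label{s.key}

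In this section $C=[-1,1]^{rn}$. For a body $K\subset\R^{rn}$ define its \emph{width} and its \emph{slope} by
\[
w_n(K):=\frac1n\E\max_{\theta\in K}\langle-F_n,\theta\rangle,
\qquad
s_n(K):=\frac1n\,\frac{d}{dt}\Big|_{t=1}\log\vol(tK+C).
\]
The width is nonnegative because $\E F_n=0$. It satisfies $w_n(aK+bL)=aw_n(K)+bw_n(L)$ for $a,b\ge0$. By (V1), the slope lies in $[0,r]$.

One may think of $ns_n(K)$ as the number of directions in which $K$ is large compared with the cube. The next lemma picks a body of very small width for which this number is almost maximal. Any other body of small width can then add only a few more directions.

\begin{lemma}\label{l.vol}
For every $\gamma>0$ there is a $\tau\in(0,1]$ with the following property. Given $M\ge1$ and $\zeta\in(0,\tau]$, there are infinitely many $n$ for which some body $Z\subset\R^{rn}$ satisfies $w_n(Z)\le\zeta$ and
\begin{equation}\label{e.vol}
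\vol(tK+Z+C)\ge t^{3\gamma n}\vol(K+Z+C)
\end{equation}
for all $t\in(0,1]$ and all bodies $K\subset MC$ with $w_n(K)\le\tau$.
\end{lemma}

\begin{proof}
Put
\[
\sigma_n(u):=\sup\{s_n(K):w_n(K)\le u\},\qquad
\sigma:=\inf_{u>0}\limsup_{n\to\infty}\sigma_n(u)\in[0,r].
\]
As $\sigma_n$ is nondecreasing, there is a $\tau\in(0,1]$ with $\limsup_n\sigma_n(2\tau)<\sigma+\gamma$.

Given $M$ and $\zeta$, choose $a>1$ with $r\log(1+M)\le\gamma\log a$. For infinitely many $n$ we have both
\[
\sigma_n(2\tau)\le\sigma+\gamma\qquad\text{and}\qquad\sigma_n(\zeta/a)>\sigma-\gamma.
\]
Fix such an $n$. Choose a body $Z_0$ with $w_n(Z_0)\le\zeta/a$ and $s_n(Z_0)\ge\sigma-\gamma$, and set $Z:=aZ_0$. Then $w_n(Z)\le\zeta$.

Let $K$ be as in the statement. Put $x_0:=\log a$ and
\[
\Lambda(x,y):=\frac1n\log\vol(e^xZ_0+e^yK+C).
\]
Since $w_n(Z+K)\le2\tau$,
\begin{equation}\label{e.sum}
\partial_x\Lambda(x_0,0)+\partial_y\Lambda(x_0,0)=s_n(Z+K)\le\sigma+\gamma.
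\end{equation}
By (V2) and (V3), respectively,
\begin{align*}
\vol(aZ_0+K+C)&\ge\vol(aZ_0+C)\ge a^{ns_n(Z_0)}\vol(Z_0+C),\\
\vol(Z_0+K+C)&\le\vol(Z_0+(1+M)C)\le(1+M)^{rn}\vol(Z_0+C).
\end{align*}
Convexity of $\Lambda$ in $x$ therefore gives
\[
\partial_x\Lambda(x_0,0)\ge\frac{\Lambda(x_0,0)-\Lambda(0,0)}{x_0}
\ge s_n(Z_0)-\frac{r\log(1+M)}{\log a}\ge\sigma-2\gamma.
\]
Together with (\ref{e.sum}) this yields $\partial_y\Lambda(x_0,0)\le3\gamma$. As $\log t\le0$, convexity in $y$ gives $\Lambda(x_0,\log t)\ge\Lambda(x_0,0)+3\gamma\log t$, which is (\ref{e.vol}).\qed
\end{proof}

\noindent\emph{Proof of lemma~\ref{l.key}.}
Choose $\gamma>0$ with $\frac32\gamma\log(1/\eps)\le\eps^2$. Take $\tau$ from lemma~\ref{l.vol} and set $\eta:=\eps\tau$. Given $\delta$, put $M:=\max(1,3/\delta)$ and $\zeta:=\eps\tau$. Let $n$ and $Z$ be supplied by lemma~\ref{l.vol}, and let $p$ and $Y$ be as in the statement. Write $F=F_n$ and $G=\E(F\mid Y)$.

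\paragraph{One test function.}
We claim that for every map $\Psi:B^n\to MC$ there is a randomized word $U$ with
\begin{equation}\label{e.claim}
\E\,d(Y,U)+\E\langle F,\Psi(U)\rangle\le14\eps n.
\end{equation}
Let $K_0$ be the convex hull of $\Psi(B^n)$, and put
\[
b:=w_n(K_0),\qquad c:=\frac{\tau}{\max(b,\tau)},\qquad K:=cK_0,\qquad L:=\eps K+Z+C.
\]
Then $K\subset MC$ and $w_n(K)\le\tau$. Set $\theta(y):=(1-\eps)c\,\Psi(y)$. By convexity of $K$, each set $\theta(y)+L$ lies in $K+Z+C$. By (\ref{e.vol}), it fills at least the fraction $\eps^{3\gamma n}$ of its volume. Fubini's theorem thus gives a point $z\in K+Z+C$ such that
\[
D:=\{y\in B^n:z-\theta(y)\in L\}\qquad\text{satisfies}\qquad p^n(D)\ge\eps^{3\gamma n}.
\]

Let $U_1$ be a point of $D$ nearest to $Y$, chosen as a function of $Y$. By (\ref{e.conc}), the choice of $\gamma$ and the assumption $\bar d(Y,p)\le\eps$,
\[
\E\,d(Y,U_1)\le2\eps n.
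\]
Since $U_1$ is a function of $Y$ and $\E G=0$,
\begin{align*}
\E\langle F,\theta(U_1)\rangle
&=\E\langle-G,z-\theta(U_1)\rangle
\le\E\max_{\theta\in L}\langle-G,\theta\rangle\\
&\le\eps nw_n(K)+nw_n(Z)+\E|G|\le3\eps\tau n.
\end{align*}
To pass to the second line we split the maximum over the three summands of $L$. For $K$ and $Z$ we then used the conditional Jensen inequality, and the maximum over $C$ equals $|G|$. Dividing by $(1-\eps)c$ and using $\tau\le1$, we obtain
\[
\E\langle F,\Psi(U_1)\rangle\le6\eps(b+1)n.
\]

The number $b$ may be large, so we compensate with a second word. Let $U_2$ minimize $\langle F,\Psi(y)\rangle$ over $y\in B^n$. By the definition of $b$, we have $\E\langle F,\Psi(U_2)\rangle=-bn$. Using an independent coin, let $U=U_2$ with probability $6\eps$ and $U=U_1$ otherwise. Then $\E\,d(Y,U)\le8\eps n$ and
\[
\E\langle F,\Psi(U)\rangle\le6\eps(b+1)n-6\eps bn=6\eps n.
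\]
This proves (\ref{e.claim}).

\paragraph{All test functions at once.}
As $U$ ranges over the randomized words, the vectors
\[
\bigl(e,(v_y)_{y\in B^n}\bigr):=\Bigl(\E\,d(Y,U),\ \bigl(\E(F\one_{\{U=y\}})\bigr)_{y\in B^n}\Bigr)
\]
form a bounded convex subset of a finite-dimensional space. The left side of (\ref{e.claim}) equals $e+\sum_y\langle v_y,\Psi(y)\rangle$, which is affine in this vector and affine in $\Psi$. Its maximum over the compact convex set of all $\Psi$ is $e+M\sum_y|v_y|$. Apply the minimax theorem to the closure of the set of vectors. In view of (\ref{e.claim}) and (\ref{e.beta}), we obtain a single randomized word $U$ with
\[
\E\,d(Y,U)+M\beta(F\mid U)\le15\eps n.
\]
In particular $\beta(F\mid U)\le\delta n$ and $\bar d(U,p)\le16\eps$.

Finally, generate $Y'$ of law $p^n$ from $U$ and independent randomness, according to a coupling that attains $\bar d(U,p)$. The bias does not increase, and $\E\,d(Y,Y')\le31\eps n$.\qed

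\section{Preliminaries II}\label{s.pre2}

\subsection{Factors and Towers}

\begin{theorem}[Sinai]\label{t.sinai}
Let $T$ be an ergodic automorphism of a standard probability space $(\Omega,\cB,\mu)$, and let $p$ be a distribution on a standard alphabet with $H(p)\le h(\mu)\le\infty$. Then some stationary code maps $\mu$ to $p^{\Z}$.
\end{theorem}

See \cite{Sinai,Orn}. A formulation that includes general alphabets and infinite entropy is the main theorem of \cite{Seward}, applied to the group $\Z$.

We also use Rokhlin's lemma (see \cite{Glasner}). For an aperiodic automorphism and any $n$, there is an event $R$ such that $R,TR,\dots,T^{n-1}R$ are disjoint and their union has measure at least $1-1/n$.

\subsection{Removing Randomization}

A randomized block code can be imitated by a deterministic one if the input has more entropy than the output. We need the following version, a random coding estimate of the kind used in channel resolvability \cite{HV}. Its proof is in appendix~\ref{a.random}.

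\begin{lemma}\label{l.random}
Let $\alpha$ and $\alpha'$ be distributions on finite sets $A$ and $B$ with $H(\alpha')<H(\alpha)$. There is a sequence $e_n\to0$ with the following property. Let $(W,V)$ be any pair with marginal laws $\alpha^n$ and $(\alpha')^n$. For $\phi:A^n\to B^n$ and $g:A^n\to\R$ put
\[
\Delta_\phi(g):=\sum_{v\in B^n}\Bigl|\E\bigl(g(W)\one_{\{\phi(W)=v\}}\bigr)-\E\bigl(g(W)\one_{\{V=v\}}\bigr)\Bigr|.
\]
Draw the values $\phi(w)$ independently, each from the conditional law of $V$ given $W=w$. Then, for every $g$, the mean of $\Delta_\phi(g)$ is at most $e_n\max|g|$.
\end{lemma}

\section{Proof of Theorems \ref{t.main} and \ref{t.erg}}\label{s.main}

\subsection{Sketch of the Proof Strategy}

We first work with an i.i.d.\ source whose letters consist of infinitely many independent bits. Fix $h\in(0,\infty]$ and choose nondegenerate distributions $p_1,p_2,\dots$ on $\{0,1\}$ with $\sum_iH(p_i)=h$. Put
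\[
\nu:=\bigotimes_{i\ge1}p_i,\qquad\nu_m:=p_1\otimes\dots\otimes p_m,\qquad B_m:=\{0,1\}^m,
\]
where $B_0$ is a single point. Then $H(\nu)=h$. We write $[a]_m$ for the first $m$ bits of a letter $a$. Until further notice $\mu=\nu^{\Z}$, the coordinate process is $(X_j)_{j\in\Z}$, and $f$ is an integrable $\R^r$-valued function with mean zero.

Put $F_n:=(f\circ T^j)_{0\le j<n}$ and $\eps_m:=2^{-m}/6$. Let $\eta_m$ be supplied by lemma~\ref{l.key} for $\eps_m$, decreased if necessary so that $\eta_m\le\eps_m$. Call a measurable map $q:\Omega\to B_m$ \emph{$m$-good} if
\begin{enumerate}
\item[(G1)] $\bar d\bigl((q\circ T^j)_{0\le j<n},\nu_m\bigr)\le\eps_m$ for all $n\ge1$, and
\item[(G2)] $\beta(f\mid\pi_q)\le\eta_m$.
\end{enumerate}
The constant map is $0$-good. The proof has three steps.

\paragraph{Step 1.} We turn an $m$-good map into an $(m+1)$-good one, changing its first $m$ bits only with small probability. Input bits of higher index supply both the spare entropy for lemma~\ref{l.random} and an independent division of time into blocks.

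\paragraph{Step 2.} We pass to the limit and deduce theorem~\ref{t.erg}.

\paragraph{Step 3.} We combine the codes of the ergodic components, which gives theorem~\ref{t.main} and corollary~\ref{c.rate}.

\subsection{Step 1}

\begin{lemma}\label{l.step}
If $q$ is $m$-good, there is an $(m+1)$-good $q'$ with $\mu([q']_m\ne q)\le32\eps_m$.
\end{lemma}

\begin{proof}
Put $\delta:=\eta_{m+1}/5$. Choose $k\ge m+2$, $\ell\ge0$, and functions $\tilde f$ and $\tilde q$ that depend only on $([X_j]_k)_{|j|\le\ell}$ and satisfy
\[
\E|f-\tilde f|\le\delta,\qquad\mu(q\ne\tilde q)\le\delta.
\]
Let $\Gamma\ge1$ be an upper bound for $|\tilde f|$. Since $H(\nu_{m+1})<H(\nu_k)$, lemma~\ref{l.random} gives a sequence $e_n$ for $\alpha=\nu_k$ and $\alpha'=\nu_{m+1}$. Among the infinitely many $n$ that lemma~\ref{l.key} provides for $\eps_m$ and $\delta$, fix one with
\begin{equation}\label{e.n}
(1+r\Gamma+2^m)\,e_n\le\delta,\qquad\Gamma(2\ell+1)/n\le\delta.
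\end{equation}

\smallskip\noindent\emph{A randomized block code.}
Let $Y:=(q\circ T^j)_{0\le j<n}$. The $\sigma$-algebra generated by $\pi_q$ is invariant under $T$, so (G2) gives
\[
\beta(F_n\mid Y)\le\sum_{j=0}^{n-1}\beta(f\circ T^j\mid\pi_q)=n\beta(f\mid\pi_q)\le\eta_mn.
\]
By this and (G1), lemma~\ref{l.key} applies and yields a word $Y'$ of law $\nu_m^n$. Append an independent bit of law $p_{m+1}$ to each of its letters. The resulting word $V$ has law $\nu_{m+1}^n$, and $\beta(F_n\mid V)\le\delta n$.

Put $W:=([X_j]_k)_{0\le j<n}$ and $J:=\{\ell,\dots,n-\ell-1\}$. For $j\in J$ we can write $\tilde f\circ T^j=u_j(W)$ and $\tilde q\circ T^j=b_j(W)$. Then
\[
\sum_{j\in J}\beta(u_j(W)\mid V)\le2\delta n,\qquad
\sum_{j\in J}\Pr\bigl([V_j]_m\ne b_j(W)\bigr)\le(31\eps_m+\delta)n.
\]

\smallskip\noindent\emph{A deterministic block code.}
Let $u_{j,1},\dots,u_{j,r}$ be the coordinates of $u_j$. For the random $\phi$ of lemma~\ref{l.random}, the quantity
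\[
\Delta_\phi(1)+\frac1n\sum_{j\in J}\Bigl(\sum_{i=1}^r\Delta_\phi(u_{j,i})+\sum_{b\in B_m}\Delta_\phi(\one_{\{b_j=b\}})\Bigr)
\]
has mean at most $\delta$, by (\ref{e.n}). Fix $\phi:B_k^n\to B_{m+1}^n$ for which it is at most $\delta$. Using (\ref{e.beta}), we obtain
\begin{align}
\sum_v\bigl|\mu(\phi(W)=v)-\nu_{m+1}^n(v)\bigr|&\le\delta,\label{e.a}\\
\sum_{j\in J}\beta\bigl(u_j(W)\mid\phi(W)\bigr)&\le3\delta n,\label{e.b}\\
\sum_{j\in J}\mu\bigl([\phi(W)_j]_m\ne b_j(W)\bigr)&\le(31\eps_m+2\delta)n.\label{e.c}
\end{align}

\smallskip\noindent\emph{A stationary code.}
Let $S$ be the process formed by the $(k+1)$st bits of the letters $X_j$. It is aperiodic and independent of $([X_j]_k)_{j\in\Z}$. Rokhlin's lemma, applied to $S$, gives an $S$-measurable base $R$ of a tower of height $n$ and measure at least $1-1/n$. Define
\[
q'(T^j\omega):=\phi(W(\omega))_j\qquad(\omega\in R,\ 0\le j<n),
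\]
and let $q'$ be a fixed letter outside the tower. Put $R^*:=\bigcup_{j\in J}T^jR$. We have $\mu(R)\le1/n$ and
\[
\mu(\Omega\setminus R^*)\le(2\ell+1)/n\le\delta/\Gamma.
\]
As $R$ is independent of $W$, inequality (\ref{e.c}) gives
\[
\mu([q']_m\ne q)\le\mu(q\ne\tilde q)+\mu(\Omega\setminus R^*)+\mu(R)(31\eps_m+2\delta)n
\le31\eps_m+4\delta\le32\eps_m.
\]

It remains to check that $q'$ is $(m+1)$-good. The process $S$ determines the disjoint blocks $[t,t+n)$ with $T^t\omega\in R$. Conditionally on $S$, the words $W\circ T^t$ in these blocks are independent with law $\nu_k^n$. The output $\pi_{q'}$ equals $\phi(W\circ T^t)$ on each block and is constant elsewhere.

For (G1), condition on $S$. By (\ref{e.a}), each output block can be coupled with a word of law $\nu_{m+1}^n$ so that the two differ with probability at most $\delta$. Do this independently for all blocks, and fill the remaining positions of the second process with independent letters of law $\nu_{m+1}$. The second process is i.i.d., and at each position it differs from $\pi_{q'}$ with probability at most $\delta+1/n\le2\delta\le\eps_{m+1}$.

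For (G2), put $g_j(v):=\E(u_j(W)\mid\phi(W)=v)$ for $j\in J$. On $T^jR$ we have $\tilde f=u_j(W\circ T^{-j})$. The conditional independence of the blocks therefore gives
\[
\E(\tilde f\mid\pi_{q'},S)=g_j\bigl(\phi(W\circ T^{-j})\bigr)\qquad\text{on }T^jR.
\]
The integral of the norm of this function over $T^jR$ is $\mu(R)\,\beta(u_j(W)\mid\phi(W))$. Hence, by (\ref{e.b}),
\[
\beta(f\mid\pi_{q'})\le\delta+\beta(\tilde f\mid\pi_{q'},S)
\le\delta+3\delta+\Gamma\mu(\Omega\setminus R^*)\le5\delta=\eta_{m+1}.
\]
\qed
\end{proof}

\subsection{Step 2}

Starting from the constant map, lemma~\ref{l.step} gives $m$-good maps $q_m$ with
\[
\sum_m\mu([q_{m+1}]_m\ne q_m)<\infty.
\]
By the Borel--Cantelli lemma there is a measurable $q$, with values in the alphabet of $\nu$, such that almost surely $[q]_m=q_m$ for all large $m$.

Let $D$ be a set of output sequences that depends on finitely many bits of $N$ consecutive letters. Then $\one_D(\pi_{q_m})$ is defined for large $m$ and converges almost surely to $\one_D(\pi_q)$. By stationarity, (G1) and (G2),
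\[
\bigl|\mu(\pi_{q_m}\in D)-\nu^{\Z}(D)\bigr|\le N\eps_m,\qquad
\bigl|\E\bigl(f\,\one_D(\pi_{q_m})\bigr)\bigr|\le\eta_m.
\]
Let $m\to\infty$ and use dominated convergence. Since the sets $D$ form a generating field, we conclude that
\begin{equation}\label{e.model}
\nu^{\Z}\circ\pi_q^{-1}=\nu^{\Z}\qquad\text{and}\qquad\E(f\mid\pi_q)=0.
\end{equation}

\medskip\noindent\emph{Proof of theorem~\ref{t.erg}.}
Now let $\mu$, $p$ and the $f_i$ be as in the theorem. If $H(p)=0$, a constant code works. Otherwise construct $\nu$ with $h=H(p)$. Theorem~\ref{t.sinai} gives a code $\pi_1$ from $\mu$ to $\nu^{\Z}$ and a code $\pi_3$ from $\nu^{\Z}$ to $p^{\Z}$. Define an integrable function $f$ of mean zero on the space of $\nu^{\Z}$ by
\[
f\circ\pi_1=\Bigl(\E_\mu(f_i\mid\pi_1)-\int f_i\,d\mu\Bigr)_{1\le i\le r}.
\]
Let $\pi_2$ be the code in (\ref{e.model}) for this $f$. Then $\pi:=\pi_3\circ\pi_2\circ\pi_1$ maps $\mu$ to $p^{\Z}$, and the tower property gives $\E_\mu(f_i\mid\pi)=\int f_i\,d\mu$.\qed

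\medskip\noindent\emph{Proof of corollary~\ref{c.upgrade}.}
Let $f_1$ be the density of the given output with respect to $\mu=p^{\Z}$, and take $\pi$ from theorem~\ref{t.erg}. Then $\int_{\pi^{-1}D}f_1\,d\mu=p^{\Z}(D)$ for all events $D$. So the given code followed by $\pi$ has output $p^{\Z}$.\qed

\subsection{Step 3}

A stationary code can read the ergodic component from its input and then use a rule designed for that component. The next lemma makes this precise by a measurable selection, in the spirit of \cite{KR}. It is deduced from theorem~\ref{t.erg} in appendix~\ref{a.glue}.

\begin{lemma}\label{l.glue}
Let $\mu$ be a two-sided stationary source with ergodic components $\mu_\omega$, and let $P^1,\dots,P^r\ll\mu$ be sources. Let $\omega\mapsto p_\omega$ be an $\cI$-measurable family of distributions on a standard alphabet $B$ with $H(p_\omega)\le h(\mu_\omega)$ for $\mu$-almost all $\omega$. Then there is a stationary code $\pi$ with
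\[
P^i\circ\pi^{-1}=\int p_\omega^{\Z}\,dP^i(\omega),\qquad i=1,\dots,r.
\]
\end{lemma}

\noindent\emph{Proof of theorem~\ref{t.main}.}
Assume (a). Since $\pi$ commutes with the shift, it also maps $\bar P$ to $p^{\Z}$. Thus the ergodic measure $p^{\Z}$ is a mixture of the stationary measures $\bar P_\omega\circ\pi^{-1}$, and almost all of them must equal $p^{\Z}$. A code cannot increase entropy, so $H(p)\le h_P(\omega)$ for $\bar P$-almost all $\omega$. This is an invariant event, and (b) follows.

Conversely, let $P^1,\dots,P^r$ satisfy (b), and let $\mu$ be the average of their stationary means. Then $P^i\ll\bar P^i\ll\mu$. The density $d\bar P^i/d\mu$ is invariant, so the components $\mu_\omega$ also serve as the ergodic components of $\bar P^i$. Hence $H(p)\le h(\mu_\omega)$ holds $\bar P^i$-almost everywhere for each $i$, and therefore $\mu$-almost everywhere. Apply lemma~\ref{l.glue} with $p_\omega=p$.\qed

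\medskip\noindent\emph{Proof of corollary~\ref{c.rate}.}
We may assume $|A|\ge2$. Along the segment from a fixed point mass to the uniform distribution on $A$, entropy increases strictly and continuously from $0$ to $\log|A|$. Let $p_\omega$ be the point of this segment with $H(p_\omega)=h_P(\omega)$. Lemma~\ref{l.glue} with $\mu=\bar P$ gives the stationary output $\int p_\omega^{\Z}\,dP(\omega)$. By Jacobs' theorem \cite{Jacobs}, its entropy rate is
\[
\int h_P\,dP=\int h_P\,d\bar P=h(\bar P),
\]
which is the entropy rate of $P$ \cite{GK}.\qed

\section{Proof of Theorem \ref{t.one}}\label{s.one}

A one-sided code no longer sees the beginning of the input once it has been shifted away. We use this to expose the code to a sequence of perturbations, one at a time. The construction follows the classical one of supercyclic vectors for the backward shift \cite{HW}.

Expectations and norms refer to $\mu$. Put $\cB_n:=T^{-n}\cB$. List the cylinder sets as $D_1,D_2,\dots$, with each one occurring infinitely often, and set
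\[
g_k:=\one_{D_k}-\mu(D_k\mid\cT),\qquad c_k:=\eps\,2^{-k^2}.
\]
Then $|g_k|\le1$, $\E g_k=0$, $\sum_kc_k\le\eps$ and $\sum_{j>k}c_j=o(c_k)$.

By reverse martingale convergence, $\|\E(g_k\mid\cB_n)\|_1\to0$ as $n\to\infty$. By stationarity, $\E(g_k\circ T^t\mid\cB_{t+n})=\E(g_k\mid\cB_n)\circ T^t$. We can therefore choose $n_1<n_2<\cdots$ recursively so that
\[
\sum_{j<k}c_j\,\bigl\|\E(g_j\circ T^{n_j}\mid\cB_{n_k})\bigr\|_1\le c_k/k.
\]
Let $P$ have the density $f:=1+\sum_kc_k\,g_k\circ T^{n_k}$. Then $|f-1|\le\eps$, and splitting the sum at the $k$th term gives
\begin{equation}\label{e.one}
\bigl\|\E(f\mid\cB_{n_k})-1-c_k\,g_k\circ T^{n_k}\bigr\|_1=o(c_k).
\end{equation}
The sequence $\|\E(f\mid\cB_n)-1\|_1$ is nonincreasing, so by (\ref{e.one}) it tends to zero. Thus $P\circ T^{-n}\to\mu$ in total variation. In particular, $P$ is AMS with stationary mean $\mu$.

Suppose that $P(T^{-n}D)$ is constant for large $n$. The constant must be $\mu(D)$. Integrating over $T^{-n_k}D$ and using (\ref{e.one}), we get
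\[
0=P(T^{-n_k}D)-\mu(D)=c_k\int_Dg_k\,d\mu+o(c_k)
\]
for large $k$. Hence $\int_Dg_k\,d\mu\to0$. Every cylinder $D'$ occurs infinitely often in the list, so
\[
\mu(D\cap D')=\int_D\mu(D'\mid\cT)\,d\mu=\int_{D'}\mu(D\mid\cT)\,d\mu.
\]
It follows that $\one_D=\mu(D\mid\cT)$ almost everywhere, which proves (a).

If $P\circ\pi_q^{-1}$ is stationary, it equals its stationary mean $\mu\circ\pi_q^{-1}$. Moreover, (a) applies to every event determined by $q$, so $q$ is tail measurable up to null sets. For a stationary source with a finite alphabet, every finite tail-measurable partition generates a process of entropy zero (Rokhlin--Sinai; see \cite{Glasner}). Hence the output has entropy zero. If $\cT$ is trivial, then $q$ is almost surely constant. This proves (b).\qed

\section{Discussion}\label{s.disc}

A two-sided AMS source and its stationary mean have exactly the same i.i.d.\ outputs, although in general not through the same codes. Corollary~\ref{c.upgrade} also applies beyond AMS sources. Kosloff and Soo obtain outputs equivalent to nontrivial i.i.d.\ laws for nonsingular product measures on a finite alphabet of at least two letters whose marginal probabilities are bounded away from zero \cite[th.~1]{KS1}. They do the same for transitive $C^2$ Anosov diffeomorphisms of compact manifolds with the volume measure \cite[th.~2]{KS2}. After normalizing the volume, all these systems therefore have exactly i.i.d.\ outputs of the same entropies.

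Two restrictions in theorem~\ref{t.main} cannot be removed. First, one code cannot in general serve countably many sources. Let $\mu$ be a stationary ergodic source with a finite alphabet, and condition it on each cylinder of positive measure. All these sources are AMS with stationary mean $\mu$. A code that gives them the same output is independent of every cylinder, and hence constant.

Second, the code must in general look arbitrarily far into the past. Take $\mu$ to be i.i.d.\ in theorem~\ref{t.one}, and use the same density $f$ on the two-sided space. By part (a) of that theorem, a map $q$ that depends only on the coordinates $j\ge-\ell$ and has a stationary output is almost surely constant.

Our codes are only shown to be measurable. The constant $\eta$ in lemma~\ref{l.key} comes from a limit whose speed we do not control, so the proof gives no bound on coding lengths, and we do not know when the code can be finitary. We also leave open which one-sided AMS sources have nontrivial exact i.i.d.\ outputs, and when one nonstationary AMS source can be coded exactly onto another.

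\appendix

\section{Proof of Lemma \ref{l.random}}\label{a.random}

We may assume $|g|\le1$. Fix $s,s'$ with $H(\alpha')<s<s'<H(\alpha)$, and put
\[
\mathcal W:=\{w:\alpha^n(w)\le e^{-s'n}\},\qquad
\mathcal V:=\{v:(\alpha')^n(v)\ge e^{-sn}\}.
\]
The set $\mathcal V$ has at most $e^{sn}$ elements. By the law of large numbers, $\alpha^n(\mathcal W)$ and $(\alpha')^n(\mathcal V)$ tend to one. With $\kappa(v\mid w):=\Pr(V=v\mid W=w)$ we have
\[
\Delta_\phi(g)=\sum_v\Bigl|\sum_w\alpha^n(w)\,g(w)\bigl(\one_{\{\phi(w)=v\}}-\kappa(v\mid w)\bigr)\Bigr|.
\]
The terms with $w\notin\mathcal W$ or $v\notin\mathcal V$ contribute at most $2\alpha^n(\mathcal W^c)+2(\alpha')^n(\mathcal V^c)$ to the mean.

For fixed $v$, the sum over $w\in\mathcal W$ has independent centred terms. Its variance is at most
\[
\sum_{w\in\mathcal W}\alpha^n(w)^2\kappa(v\mid w)\le e^{-s'n}(\alpha')^n(v).
\]
By the Cauchy--Schwarz inequality, the remaining terms thus contribute at most
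\[
\sum_{v\in\mathcal V}\sqrt{e^{-s'n}(\alpha')^n(v)}\le e^{-(s'-s)n/2}.
\]
So we can take $e_n:=2\alpha^n(\mathcal W^c)+2(\alpha')^n(\mathcal V^c)+e^{-(s'-s)n/2}$.\qed

\section{Proof of Lemma \ref{l.glue}}\label{a.glue}

Identify $B$ with a Borel subset of $[0,1]$. It is enough to find a code with letters in $[0,1]$, since letters outside $B$ will have probability zero and can be replaced by a fixed letter. Let $f_i$ be a nonnegative Borel version of $dP^i/d\mu$.

Let $\mathcal S$ be the countable set of maps $\Omega\to[0,1]$ that take finitely many values, all rational, and have level sets in a fixed countable field generating $\cB$. For $s=(s_k)$ in the Polish space $\mathcal S^{\N}$, put $q_s:=\limsup_ks_k$. The map $(s,x)\mapsto q_s(x)$ is Borel. For any probability measure $\lambda$ on $\Omega$, every measurable map into $[0,1]$ equals some $q_s$ almost everywhere. If $\lambda$ is stationary, the corresponding codes then agree almost everywhere as well.

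Consider the triples $(\lambda,p,s)$, with $\lambda$ and $p$ probability measures on $\Omega$ and $[0,1]$, such that
\begin{equation}\label{e.select}
\int f_i\,\one_D(\pi_{q_s})\,d\lambda=p^{\Z}(D)\int f_i\,d\lambda
\qquad\text{and}\qquad\int f_i\,d\lambda<\infty
\end{equation}
for all $i$ and all Borel sets $D\subset[0,1]^{\Z}$. It suffices to test $D$ in a countable generating field, so these triples form a Borel set.

Put $\xi(\omega):=(\mu_\omega,p_\omega)$. For $\mu$-almost all $\omega$, the measure $\mu_\omega$ is stationary and ergodic, the $f_i$ are $\mu_\omega$-integrable, and $H(p_\omega)\le h(\mu_\omega)$. For these $\omega$, theorem~\ref{t.erg} shows that (\ref{e.select}) has a solution $s$ with $(\lambda,p)=\xi(\omega)$. The Jankov--von Neumann theorem \cite[th.~18.1]{Kechris} provides a universally measurable choice of a solution. After changing it on a null set for the law of $\xi$, we have a Borel map $s(\cdot)$ such that $(\xi(\omega),s(\xi(\omega)))$ satisfies (\ref{e.select}) for $\mu$-almost all $\omega$.

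Define $q(x):=q_{s(\xi(x))}(x)$ and $\pi:=\pi_q$. The map $\xi$ is $\cI$-measurable and takes values in a standard space. Therefore $\xi\circ T=\xi$, and $\mu_\omega(\xi=\xi(\omega))=1$ for almost all $\omega$. For such $\omega$, the code $\pi$ agrees $\mu_\omega$-almost everywhere with the code selected for $\xi(\omega)$. By (\ref{e.select}),
\begin{align*}
P^i(\pi^{-1}D)&=\int\Bigl(\int f_i\,\one_D(\pi)\,d\mu_\omega\Bigr)d\mu(\omega)\\
&=\int p_\omega^{\Z}(D)\,\E_\mu(f_i\mid\cI)(\omega)\,d\mu(\omega)
=\int p_\omega^{\Z}(D)\,dP^i(\omega),
\end{align*}
where the last equality uses the $\cI$-measurability of $p_\omega$.\qed

\begin{thebibliography}{99}

\bibitem{Glasner} E.~Glasner. \emph{Ergodic Theory via Joinings}. American Mathematical Society, 2003.

\bibitem{GK} R.~M. Gray and J.~C. Kieffer. Asymptotically mean stationary measures. \emph{Ann. Probab.} 8 (1980), 962--973.

\bibitem{GS} R.~M. Gray and F.~Saadat. Block source coding theory for asymptotically mean stationary sources. \emph{IEEE Trans. Inform. Theory} 30 (1984), 54--68.

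\bibitem{HV} T.~S. Han and S.~Verd\'u. Approximation theory of output statistics. \emph{IEEE Trans. Inform. Theory} 39 (1993), 752--772.

\bibitem{HW} H.~M. Hilden and L.~J. Wallen. Some cyclic and non-cyclic vectors of certain operators. \emph{Indiana Univ. Math. J.} 23 (1974), 557--565.

\bibitem{Iw} A.~Iwanik. Positive entropy implies infinite $L^p$-multiplicity for $p>1$. In \emph{Ergodic Theory and Related Topics III}, Lecture Notes in Math. 1514, Springer, 1992.

\bibitem{Jacobs} K.~Jacobs. Ergodic decomposition of the Kolmogorov--Sinai invariant. In \emph{Ergodic Theory}, Academic Press, 1963.

\bibitem{Kechris} A.~S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem{KR} J.~C. Kieffer and M.~Rahe. Selecting universal partitions in ergodic theory. \emph{Ann. Probab.} 9 (1981), 705--709.

\bibitem{KS0} Z.~Kosloff and T.~Soo. The orbital equivalence of Bernoulli actions and their Sinai factors. arXiv:2005.02812.

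\bibitem{KS1} Z.~Kosloff and T.~Soo. Some factors of nonsingular Bernoulli shifts. arXiv:2010.04636.

\bibitem{KS2} Z.~Kosloff and T.~Soo. Sinai factors of nonsingular systems: Bernoulli shifts and Anosov flows. arXiv:2111.14497.

\bibitem{Marton} K.~Marton. A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inform. Theory} 32 (1986), 445--446.

\bibitem{McD} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, Cambridge University Press, 1989, 148--188.

\bibitem{Orn} D.~S. Ornstein. \emph{Ergodic Theory, Randomness, and Dynamical Systems}. Yale University Press, 1974.

\bibitem{Schneider} R.~Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}. Second edition, Cambridge University Press, 2014.

\bibitem{Sch} A.~Sch\"onhuth. The ergodic decomposition of asymptotically mean stationary random sources. arXiv:0804.2487.

\bibitem{Seward} B.~Seward. Positive entropy actions of countable groups factor onto Bernoulli shifts. \emph{J. Amer. Math. Soc.} 33 (2020), 57--101.

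\bibitem{Sinai} Ya.~G. Sinai. On a weak isomorphism of transformations with invariant measure. \emph{Mat. Sb.} 63 (1964), 23--42.

\end{thebibliography}

\end{document}
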